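# Simultaneous Learning and Covering Against the Best Randomized Strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

In noisy interactive set cover, a strategy asks questions until it has met a submodular covering constraint for every hypothesis within noise level $\kappa$ of an unknown target. Guillory and Bilmes showed that a greedy algorithm is within $1+\ln(\kappa\alpha|H|)$ of the best deterministic strategy. A randomized strategy can be cheaper than every deterministic one by a factor of order $\kappa$, even if it is never wrong. We give a polynomial time strategy that competes with randomized strategies and keeps the greedy guarantee up to a factor $1+\epsilon$. When noise is measured by counting mistakes, its expected cost is within $O(\ln(\kappa\alpha|H|))$ of the randomized optimum at the same noise level. If failure probability $\delta$ is allowed, the ratio becomes $O(\ln(\alpha|H|/\delta))$, independent of $\kappa$. For general submodular noise with $|R|$ possible responses we find a sharp threshold. A logarithmic ratio is achievable against randomized strategies that tolerate noise $(1+\eta)|R|\kappa$, while at $(1-\eta)|R|\kappa$ any ratio $o(\kappa/\ln\kappa)$ takes exponentially many function evaluations in $\kappa$.

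## 1. Background

Suppose a recommender must find one movie that a user will accept. Its model predicts that she will accept each of $2\kappa$ titles, but it may be wrong about $\kappa-1$ of them. For any fixed order of suggestions, some user rejects the first $\kappa-1$. Random suggestions satisfy every such user after at most two tries on average. The errors are adversarial, but they belong to the user and do not move in response to the recommender's coins. We ask whether this saving can be obtained efficiently in general, when the model must also be learned and the goal is a covering constraint.

A set function $F$ is *submodular* if $F(A+e)-F(A)\ge F(B+e)-F(B)$ whenever $A\subseteq B$ and $e\notin B$. It is *modular* if equality always holds, *monotone* if $F(A)\le F(B)$ for $A\subseteq B$, and *normalized* if $F(\emptyset)=0$. Wolsey (1982) analyzed the greedy algorithm for reaching $F(S)\ge\alpha$ at minimum cost. Guillory & Bilmes (2010) made this problem interactive, and Guillory & Bilmes (2011) added noise as follows.

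**Noisy Interactive Set Cover**

**Given:**

- Finite sets of hypotheses $H$, questions $Q$ and responses $R$, with $|R|\ge2$
- A cost $c(q)>0$ for each question, and a nonempty set $q(h)\subseteq R$ of responses that agree with each $h$
- Integer valued, normalized, monotone submodular functions $F_h,G_h$ on subsets of $Q\times R$, where adding a pair $(q,r)$ with $r\in q(h)$ never changes $G_h$
- Positive integers $\alpha$ and $\kappa$

**Protocol:** An unknown target $h^*$, possibly outside $H$, has nonempty response sets $q(h^*)$. A question $q$ is answered by an adversarially chosen element of $q(h^*)$. Write $S^*=\{(q,r):r\in q(h^*)\}$, and call $h$ *$\kappa$-close* if $G_h(S^*)<\kappa$.

**Goal:** At low total cost, collect a set $\hat S$ of question-response pairs with $F_h(\hat S)\ge\alpha$ for every $\kappa$-close $h$.

A target is *$\kappa$-admissible* if some hypothesis is $\kappa$-close. A *table* is a map $T:Q\to R$. We regard it as a target with one response per question and write $T(Q)=\{(q,T(q)):q\in Q\}$. We assume the instance is *feasible*: $G_h(T(Q))<\kappa$ implies $F_h(T(Q))\ge\alpha$ for all $T$ and $h$. Otherwise the goal is unattainable on some admissible target.

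The greedy algorithm of Guillory & Bilmes (2011) can be described through
$$\Gamma(S)=\sum_{h\in H}(\alpha-F_h(S))_+\,(\kappa-G_h(S))_+ .$$
Until $\Gamma$ vanishes, it asks the question whose least favorable response decreases $\Gamma$ most per unit cost. It meets the goal on every target. Their main theorem bounds its cost by
$$(1+\ln(\kappa\alpha|H|))\,C_{\det}(\kappa),\tag{1}$$
where $C_{\det}(\kappa)$ is the least worst case cost of a deterministic strategy, even one that only has to serve admissible targets.

Later work allows thresholds that vary with the plausibility of a hypothesis (He & Yue, 2015), response-dependent costs (Sabato, 2018), and other forms of diminishing returns (Yuan & Tang, 2023). These results also compare against deterministic strategies. The opening example has $|H|=\alpha=1$ and $C_{\det}(\kappa)=\kappa$, so such a comparison can miss a factor $\kappa/2$.

## 2. Randomized Strategies for Noisy Interactive Set Cover

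We keep the problem unchanged and allow strategies to toss coins. The target is fixed in advance. The choice of a response within $q(h^*)$ may depend on the current question and the whole past, including past coin tosses.

The *expected cost* of a strategy at noise level $\kappa'$ is the supremum of its mean cost over $\kappa'$-admissible targets and ways of responding. Let $C_0(\kappa')$ be the infimum of this quantity over strategies that meet the goal at level $\kappa'$ with probability one on all such targets. Define $C_{1/2}(\kappa')$ in the same way with success probability at least $1/2$. Then
$$C_{1/2}(\kappa')\le C_0(\kappa')\le C_{\det}(\kappa').$$
These benchmarks know the instance and have unlimited computation. A strategy that is never wrong must still collect a certificate, by the argument of Lemma 1 of Guillory & Bilmes (2011).

**Lemma 1.** *Suppose a strategy meets the goal at level $\kappa'$ with probability one on every $\kappa'$-admissible target. On each such target it almost surely stops with $F_h(\hat S)\ge\alpha$ or $G_h(\hat S)\ge\kappa'$ for every $h$.*

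*Proof.* Otherwise some finite, complete transcript has positive probability and violates both conditions for some $h$. Define a new target that allows exactly the observed responses on the questions asked, and allows $q(h)$ elsewhere. Then $h$ is $\kappa'$-close. An adversary that replays the transcript makes the strategy fail with positive probability. □

Our strategies solve the problem at level $\kappa$ and are compared with the optimum at an integer level $\kappa'\ge\kappa$. We treat two cases, each with an associated number $\beta$.

- **(M)** Every $G_h$ is modular with singleton values at most $W$, where $W\ge1$. Any $\kappa'\ge\kappa$ is allowed, and $\beta=1+\min(W,\kappa)/(\kappa'-\kappa+1)$.
- **(S)** The $G_h$ are arbitrary, $\kappa'\ge(1+\eta)|R|\kappa$ for some $0<\eta\le1$, and $\beta=\eta^{-3}$.

In both cases put $\sigma=\kappa'/(\kappa'-\kappa+1)$. The functions are accessed by evaluation. Polynomial time means polynomial in $|H|,|Q|,|R|$ and the bit lengths of costs, parameters and function values, given the ability to sample from explicit rational distributions. Section 4 proves the following main result.

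**Theorem 1.** *In cases (M) and (S) there are polynomial time strategies with the following guarantees. The implied constants are absolute.*

*(a) For $0<\epsilon\le1$, there is a strategy that always meets the goal, on every target. On every $\kappa$-admissible target its cost never exceeds $(1+\epsilon)(1+\ln(\kappa\alpha|H|))\,C_{\det}(\kappa)$, and its mean cost is*
$$O\big(\epsilon^{-1}\beta\ln(2\sigma\alpha|H|)\big)\,C_0(\kappa').$$

*(b) For $0<\delta\le1/2$, there is a strategy that, on every target, meets the goal with probability at least $1-\delta$ and has mean cost*
$$O\big(\beta\ln(\alpha|H|/\delta)\big)\,C_{1/2}(\kappa').$$

When $G_h$ counts mistakes we may take $\kappa'=\kappa$, which gives $\beta=2$ and $\sigma=\kappa$. In case (S) we have $\sigma\le2$, so neither ratio against the randomized optimum depends on $\kappa$. Section 5 shows that the factor $|R|$ in (S) is the exact threshold.

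**Theorem 2.** *Fix $m\ge2$ and $0<\eta\le1/2$. For all large $\kappa$ and every integer $\kappa'\in[\kappa,(1-\eta)m\kappa]$, there is a family of instances with $|R|=m$, $\alpha=1$, unit costs and $|H|,|Q|=\kappa^{O(1)}$ that has two properties.*

1. *Every instance has $C_0(\kappa')=O(\ln\kappa)$.*
2. *Suppose a strategy makes at most $\exp(\eta^2\kappa/(4m))$ function evaluations and meets the goal at level $\kappa$ with probability at least $1/2$ on every $\kappa$-admissible target of every instance. Then its mean cost on one of these targets is $\Omega(\eta\kappa)$.*

For fixed $\epsilon$ and $\eta$, the resulting polynomial time ratios are as follows.

| Noise $G_h$ | Level $\kappa'$ | Never wrong, against $C_0(\kappa')$ | Error $\delta$, against $C_{1/2}(\kappa')$ |
|---|---|---|---|
| Modular, bounded $W$ | $\kappa$ | $O(\ln(2\kappa\alpha\lvert H\rvert))$ | $O(\ln(\alpha\lvert H\rvert/\delta))$ |
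| Modular, any $W$ | $\ge(1+\eta)\kappa$ | $O(\ln(2\alpha\lvert H\rvert))$ | $O(\ln(\alpha\lvert H\rvert/\delta))$ |
| Submodular | $\ge(1+\eta)\lvert R\rvert\kappa$ | $O(\ln(2\alpha\lvert H\rvert))$ | $O(\ln(\alpha\lvert H\rvert/\delta))$ |
| Submodular | $\le(1-\eta)\lvert R\rvert\kappa$ | $\Omega(\kappa/\ln\kappa)$ | $\Omega(\kappa/\ln\kappa)$ |

Set cover is the special case in which all responses agree with all hypotheses and the $F_h$ count covered elements. Hence the term $\ln(\alpha|H|)$ is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Dinur & Steurer, 2014).

We do not improve the leading constant in (1), and our other constants are large. At $\kappa'=\kappa$ we do not know whether the factor $W$, or the term $\ln\kappa$ in part (a), is necessary for modular noise.

## 3. Application to Noisy Query Learning

Let $\mathrm{err}(h,S)$ count the pairs $(q,r)\in S$ with $r\notin q(h)$, and take $G_h=\mathrm{err}(h,\cdot)$. Call $H$ *separated* if $|H|\ge2$ and any two hypotheses have disjoint response sets on at least $2\kappa-1$ questions. An admissible target then has exactly one $\kappa$-close hypothesis, which a learner must name.

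**Corollary 1.** *For separated $H$ and arbitrary costs, a polynomial time learner always names the close hypothesis and has expected cost within $O(\ln(\kappa|H|))$ of that of every randomized learner that is never wrong.*

*Proof.* We use the reduction of Guillory & Bilmes (2011), which sets
$$F_h(S)=\sum_{j\ne h}\min(\mathrm{err}(j,S),\kappa),\qquad \alpha=\kappa(|H|-1).$$
Separation makes this instance feasible, and meeting its goal identifies the close hypothesis.

Conversely, a learner that is never wrong cannot stop while two hypotheses have fewer than $\kappa$ mistakes. As in Lemma 1, the transcript would extend to a target for either one. Every such learner therefore has expected cost at least $C_0(\kappa)$. Apply Theorem 1(a) with $W=\epsilon=1$ and $\kappa'=\kappa$. □

**Corollary 2.** *For every $\kappa\ge2$ there is a separated class with $|H|=\kappa$ and unit costs on which every deterministic learner needs $\kappa(\kappa-1)$ questions, while the learner of Corollary 1 needs $O(\kappa\ln\kappa)$ in expectation.*

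*Proof.* Give each hypothesis its own block of $2\kappa^2$ questions. It predicts Yes on that block and No elsewhere. Against a deterministic learner, answer No as long as two hypotheses have fewer than $\kappa$ mistakes. Each answer charges at most one hypothesis, so the transcript extends to an admissible target and has length at least $\kappa(\kappa-1)$.

A randomized learner can visit the blocks cyclically. At each visit it draws $\kappa$ distinct questions from the block and asks them until it hears No. If all $\kappa$ answers are Yes, it correctly names the owner of the block. A visit to the correct block succeeds with probability at least $1/2$. A cycle contains at most $\kappa$ No answers and $2\kappa$ Yes answers, so the expected cost is at most $6\kappa$. Now apply Corollary 1. □

Dasgupta et al. (2003) give an $O(\ln|H|)$ approximation to the deterministic optimum for separated classes with unit costs and single-valued hypotheses. Corollary 2 shows that the deterministic optimum itself can be beaten by a polynomial factor. Golovin et al. (2010) and Jia et al. (2019) minimize expected cost under a known distribution of noise, which we do not have.

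The closest result with a randomized benchmark is that of Price & Zhou (2023). Their agnostic active learner for binary labels is $O(\ln|H|)$-competitive at constant confidence. It requires the excess error to be at least a constant times the noise rate, and it changes both parameters by constant factors in the benchmark. It does not address covering objectives, submodular noise, or strategies that are never wrong. Our treatment of case (S) builds on their idea of an adversary that corrupts responses toward a common majority table.

## 4. Randomized Algorithm and Analysis

The algorithm keeps a weight for each hypothesis. At each step, one linear program chooses both a distribution over questions and a rule for updating the weights. The value of the program is the rate of progress. When it is small, the dual solution describes random targets that are expensive for every strategy.

Choosing the two objects together is the exploration by optimization method (Lattimore & Szepesvári, 2020; Foster et al., 2022). Chen & Rakhlin (2025) develop it for constrained adversaries, with bounds in terms of Hellinger distance. Our updates are a form of testing by betting (Ville, 1939; Ramdas et al., 2023). What we add is a polynomial time program for submodular goals and noise, and a rounding of its dual to targets that obey a hard noise budget.

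### 4.1. Deficits

Both parts of Theorem 1 use nonincreasing *deficit functions* $D_h$ with values in $\{0\}\cup[1,\infty)$. For part (b) we take
$$D_h(S)=(\alpha-F_h(S))_+ .\tag{2}$$
For part (a), all hypotheses share the deficit
$$D_h(S)=D(S)=\frac{1}{\kappa'-\kappa+1}\sum_{j:\,G_j(S)<\kappa}(\alpha-F_j(S))_+\,(\kappa'-G_j(S)).\tag{3}$$
Their initial values are $\alpha$ and $\sigma\alpha|H|$ respectively.

When $D_h(S)>0$, let $g_h(e\mid S)=1-D_h(S+e)/D_h(S)$. Say that a set $X$ of pairs *settles* $h$ if $\sum_{e\in X}g_h(e\mid S)\ge1$ for every $S$ with $D_h(S)>0$.

A *rival of cost $C$* is a strategy with the following property. For every table $T$ and every $h$ with $G_h(T(Q))<\kappa'$, its run on $T$ has mean cost at most $C$ and settles $h$ with probability at least $1/2$.

**Lemma 2.** *A strategy of expected cost $C$ that is eligible for $C_{1/2}(\kappa')$ is a rival of cost $C$ for (2). One that is eligible for $C_0(\kappa')$ is a rival of cost $C$ for (3).*

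*Proof.* Put $f_j=(\alpha-F_j)_+$ and $k_j=(\kappa'-G_j)_+$. Truncation preserves monotonicity and submodularity, so $f_j(X)=0$ implies
$$\sum_{e\in X}\big(f_j(S)-f_j(S+e)\big)\ge f_j(S)-f_j(S\cup X)=f_j(S).$$
This proves the first claim, and the same inequality holds for $k_j$.

For the second claim, Lemma 1 shows that the final set $X$ has $f_j(X)=0$ or $k_j(X)=0$ for each $j$. Adding $e$ to $S$ decreases a nonzero summand $f_j(S)k_j(S)$ of (3) by at least
$$\max\big\{k_j(S)\,(f_j(S)-f_j(S+e)),\ f_j(S)\,(k_j(S)-k_j(S+e))\big\}.$$
The sum of these decreases over $e\in X$ is at least the summand itself. Now sum over $j$. □

### 4.2. The Algorithm

The state consists of the observed set $S$ and a number $Y_h>0$ for each hypothesis, which records the evidence against it. Fix a cutoff $\Lambda\in(1,\infty]$. A hypothesis is *active* if $D_h(S)>0$, $G_h(S)<\kappa$ and $Y_h<\Lambda$. Define
$$\Phi=\sum_{h\text{ active}}\frac{D_h(S)}{Y_h},\qquad w_h=\frac{D_h(S)}{Y_h\Phi}\quad(h\text{ active}).$$
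Let $U$ be the set of unasked questions, and abbreviate $g_h((q,r)\mid S)$ to $g_h(q,r)$.

A *random table* $P$ assigns a distribution $P(q,\cdot)$ on $R$ to each question. A draw from $P$ answers the questions independently. The Lovász extension of $G_h$ is
$$\hat G_h(P)=\int_0^1G_h(\{e:P(e)\ge t\})\,dt .$$
It equals $G_h(T(Q))$ when $P$ is concentrated on one table $T$. When $G_h$ is modular, it is the mean of $G_h(T(Q))$ under $P$.

For active $h$, let $K_h$ be the set of random tables with $P(e)=1$ for $e\in S$ and $\hat G_h(P)\le\kappa-1$. This set is nonempty, since $S$ can be completed with responses that agree with $h$.

Let $J$ be the least integer with $4^J\ge10^7\beta\,c(Q)/c_{\min}$, where $c(Q)$ is the total cost and $c_{\min}$ the least cost. The possible *stakes* are $\mathcal B=\{0\}\cup\{\pm2^{-i}:1\le i\le J\}$. In the following program, $h$ is active, $q\in U$, $r\in R$ and $\theta\in\mathcal B$. The variables $x,z$ are nonnegative and $v$ is free.

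$$\text{maximize }\sum_q v_q\quad\text{subject to}$$
$$\sum_qc(q)x_q=1,\qquad \sum_\theta z_{hqr\theta}=x_q\quad\text{for all }h,q,r,\tag{4}$$
$$v_q\le\sum_{h,\theta}w_h\,z_{hqr\theta}\,\frac{g_h(q,r)+\theta}{1+\theta}\quad\text{for all }q,r,\tag{5}$$
$$\sum_{q,r,\theta}P(q,r)\,\theta\,z_{hqr\theta}\le0\quad\text{for all }h\text{ and }P\in K_h.\tag{6}$$

The program is bounded, and it is feasible with zero stakes and $v=0$. Denote its value by $\lambda\ge0$.

**Algorithm 1** Randomized Cover

1. Set $S\Leftarrow\emptyset$ and $Y_h\Leftarrow1$ for all $h$.
2. While some hypothesis is active:
   - Solve the program (4)–(6).
   - Draw $q\in U$ with probability proportional to $x_q$. Ask it and receive $r$.
   - For each active $h$, draw $\theta_h=\theta$ with probability $z_{hqr\theta}/x_q$ and set $Y_h\Leftarrow(1+\theta_h)Y_h$.
   - Set $S\Leftarrow S+(q,r)$.

An inactive hypothesis stays inactive. By feasibility, none is active once all questions have been asked, so there are at most $|Q|$ steps.

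Each step takes polynomial time. The function $\hat G_h$ is a maximum of linear functions whose coefficients are marginal values of $G_h$, and a maximizing function is found by sorting (Edmonds, 1970; Lovász, 1983). Thus $K_h$ is a rational polytope with a polynomial time separation routine. For polyhedra described by inequalities of polynomial bit length, separation yields exact linear optimization in polynomial time (Grötschel et al., 1988). Optimizing over $K_h$ separates the constraints (6), which are needed only at its vertices. A second application of the same theorem solves the program. Finally, each $Y_h$ has $O(J|Q|)$ bits.

**Lemma 3.** *Condition on the past at the start of a step, and let $\Phi'$ be the next value of $\Phi$. Then $\mathbb E[1-\Phi'/\Phi]\ge\lambda\,\mathbb E[c(q)]$. Moreover, $\mathbb E[\theta_h]\le0$ for every active $\kappa$-close $h$.*

*Proof.* Put $\|x\|=\sum_qx_q$, so that $\mathbb E[c(q)]=1/\|x\|$. Dropping hypotheses only decreases $\Phi$, and hence
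$$1-\frac{\Phi'}{\Phi}\ge\sum_hw_h\Big(1-\frac{1-g_h(q,r)}{1+\theta_h}\Big)=\sum_hw_h\frac{g_h(q,r)+\theta_h}{1+\theta_h}.$$
Given $q$ and any response $r$, the right side has mean at least $v_q/x_q$ by (5). Questions with $x_q=0$ have $v_q\le0$. Averaging over $q$ therefore gives at least $\lambda/\|x\|$.

For the second claim, extend $S$ to a table $T$ by choosing $T(q)\in q(h^*)$ to maximize $\sum_\theta\theta z_{hqT(q)\theta}$ for each $q\in U$. Since $T(Q)\subseteq S^*$, this table belongs to $K_h$. By (6),
$$\mathbb E[\theta_h]\le\frac1{\|x\|}\sum_{q,\theta}\theta z_{hqT(q)\theta}\le0.\qquad\square$$

### 4.3. A Lower Bound for Every Rival

For random tables $\bar P$ and $P$, write
$$d_q(\bar P,P)=1-\sum_r\sqrt{\bar P(q,r)P(q,r)}=\frac12\sum_r\Big(\sqrt{\bar P(q,r)}-\sqrt{P(q,r)}\Big)^2.$$
Fix a set $S$ and a probability vector $w$ on hypotheses with $D_h(S)>0$. A *$\gamma$-obstruction* consists of a random table $\bar P$, and a random table $P_h$ for each $h$ in the support of $w$, such that
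$$\sum_hw_h\Big(\sum_r\bar P(q,r)g_h(q,r)+d_q(\bar P,P_h)\Big)\le\gamma\,c(q)\quad\text{for all }q\in Q.\tag{7}$$
For small $\gamma$, no question covers much under $\bar P$ or does much to distinguish $\bar P$ from a typical $P_h$.

**Lemma 4.** *At each step of Algorithm 1 there is a $\gamma$-obstruction with $P_h\in K_h$ and $\gamma=11\lambda+64\cdot4^{-J}/c_{\min}$.*

*Proof.* Take optimal dual multipliers for (5) and (6), and maximize the Lagrangian subject to (4). By linear programming duality the maximum is $\lambda$.

Call the multipliers of (5) $\bar P(q,r)$. They sum to one over $r$ because $v_q$ is free. For each $h$, the multipliers of (6) define a nonnegative combination of vertices of $K_h$. Write it as $w_hs_hP_h$ with $s_h\ge0$ and $P_h\in K_h$. Taking $x$ to be supported on one question $q\in U$ gives
$$\sum_hw_h\sum_r\phi\big(\bar P(q,r),\,s_hP_h(q,r),\,g_h(q,r)\big)\le\lambda c(q),\tag{8}$$
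where
$$\phi(a,b,g)=\max_{\theta\in\mathcal B}\Big(a\,\frac{g+\theta}{1+\theta}-b\theta\Big).$$

We claim that for $a,b,g\ge0$,
$$ag+(\sqrt a-\sqrt b)^2\le11\,\phi(a,b,g)+64\cdot4^{-J}a.\tag{9}$$
We may assume $a+b>0$. Put $\xi=(a-b)/(a+b)$, so that $(\sqrt a-\sqrt b)^2\le(a+b)\xi^2$. For $|\theta|\le1/2$ we have $\theta/(1+\theta)\ge\theta-2\theta^2$. The expression maximized in $\phi$ is therefore at least
$$\tfrac23ag+(a+b)(\xi\theta-2\theta^2).$$
If $|\xi|\ge2^{2-J}$, choose a stake with the sign of $\xi$ and $|\xi|/8<|\theta|\le|\xi|/4$. Then $\xi\theta-2\theta^2\ge3\xi^2/32$, which gives (9). Otherwise choose $\theta=0$. Now $|\xi|\le1/2$, so $a+b\le4a$ and $(a+b)\xi^2\le64\cdot4^{-J}a$. This proves the claim.

With $A=1-d_q(\bar P,P_h)\in[0,1]$, we have
$$\sum_r\Big(\sqrt{\bar P(q,r)}-\sqrt{s_hP_h(q,r)}\Big)^2=1+s_h-2\sqrt{s_h}\,A\ge1-A^2\ge d_q(\bar P,P_h).$$
Together with (8) and (9), this gives (7) for $q\in U$. For a question already asked, concentrate $\bar P(q,\cdot)$ on the observed response. The left side of (7) is then zero. □

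The next proof includes a short form of the adaptive subadditivity of Hellinger distance (see Jayram, 2009; Foster et al., 2021).

**Lemma 5.** *Consider a $\gamma$-obstruction in which a draw $T$ from each $P_h$ satisfies $G_h(T(Q))<\kappa'$ with probability at least $\rho$. Every rival of cost $C$ has $256\,\gamma C\ge\rho$.*

*Proof.* On a table, repeated questions can be answered from memory, so assume there are none. Stop the rival just before its cost would exceed $4C$, or when it would never ask a new question. It is now a distribution over finite decision trees. By Markov's inequality, it settles $h$ with probability at least $1/4$ on each table with $G_h(T(Q))<\kappa'$. It therefore settles $h$ with probability at least $\rho/4$ under $P_h$.

Fix one tree and one $h$. Let $p(u)$ and $\bar p(u)$ be the probabilities of reaching node $u$ under $P_h$ and $\bar P$. Let $q_u$ be the question at an internal node $u$, and put
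$$\Delta_h=\sum_{u\text{ internal}}\bar p(u)\,d_{q_u}(\bar P,P_h).$$
Cut each path at its first node with $p(u)>4\bar p(u)$, if there is one. Telescoping in the resulting tree gives
$$\frac12\sum_{\text{leaves}}\big(\sqrt p-\sqrt{\bar p}\big)^2=1-\sum_{\text{leaves}}\sqrt{p\bar p}=\sum_{u\text{ internal}}\sqrt{p(u)\bar p(u)}\;d_{q_u}(\bar P,P_h)\le2\Delta_h .$$
At a cut node, $p\le4(\sqrt p-\sqrt{\bar p})^2$. The cut nodes thus have total probability at most $16\Delta_h$ under $P_h$. Every other leaf is an original leaf with $p\le4\bar p$. Consequently
$$\Pr_{P_h}[\text{settle }h]\le4\Pr_{\bar P}[\text{settle }h]+16\Delta_h.$$

A path that settles $h$ has total gain $g_h$ at least one, so
$$\Pr_{\bar P}[\text{settle }h]\le\sum_{u\text{ internal}}\bar p(u)\sum_r\bar P(q_u,r)g_h(q_u,r).$$
Averaging over $h$ and applying (7),
$$\sum_hw_h\Pr_{P_h}[\text{settle }h]\le16\gamma\sum_{u\text{ internal}}\bar p(u)c(q_u)\le64\gamma C.$$
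Averaging over trees gives $\rho/4\le64\gamma C$. □

It remains to pass from the relaxation $K_h$ to targets within the noise budget. This is the only place where the two cases need different arguments.

**Lemma 6.** *In cases (M) and (S), if there is a rival of cost $C\le c(Q)$, then $\lambda\ge1/(2\cdot10^6\beta C)$ at every step.*

*Proof.* Take the obstruction from Lemma 4.

*Case (M).* Feige (2006) proved that if $X$ is a sum of independent nonnegative variables, each with mean at most one, then for every $t>0$,
$$\Pr[X<\mathbb EX+t]\ge\min\{t/(1+t),\,1/13\}.$$
Under $P_h$, the value $G_h(T(Q))$ is a sum of independent nonnegative variables. Its mean is at most $\kappa-1$, and each summand has mean at most $W'=\min(W,\kappa)$. Divide by $W'$ and take $t=(\kappa'-\kappa+1)/W'$, so that $t/(1+t)=1/\beta$. Lemma 5 then applies with $\rho=1/(13\beta)$.

*Case (S).* Put $\tau=1/((1+\eta)|R|)$ and $N_h=\{e:P_h(e)\ge\tau\}$. Monotonicity gives $\tau G_h(N_h)\le\hat G_h(P_h)<\kappa$, so $G_h(N_h)<\kappa'$.

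Call $r$ *heavy* for $q$ if $\bar P(q,r)\ge(1+\eta/2)\tau$. The heavy responses have total probability at least
$$1-\frac{1+\eta/2}{1+\eta}\ge\frac\eta4.$$
If $r$ is heavy and $(q,r)\notin N_h$, then $P_h(q,r)\le\bar P(q,r)/(1+\eta/2)$. By concavity, $1-(1+\eta/2)^{-1/2}\ge\eta/6$ on $[0,1]$. Writing $I$ for the indicator, we obtain
$$d_q(\bar P,P_h)\ge\frac{\eta^2}{72}\sum_{r\text{ heavy}}\bar P(q,r)\,I((q,r)\notin N_h).$$
Substitute this in (7) and average over the heavy responses. Each $q$ then has a response $T_0(q)$ with
$$\sum_hw_h\Big(g_h(q,T_0(q))+I\big((q,T_0(q))\notin N_h\big)\Big)\le288\,\eta^{-3}\gamma\,c(q).\tag{10}$$

Define $T_h(q)=T_0(q)$ if $(q,T_0(q))\in N_h$, and otherwise choose $T_h(q)\in q(h)$. Agreeing pairs add nothing to $G_h$, so $G_h(T_h(Q))\le G_h(N_h)<\kappa'$. Also $d_q(T_0,T_h)$ is at most the indicator in (10). Thus $T_0$ and the $T_h$ form a $288\beta\gamma$-obstruction, and Lemma 5 applies with $\rho=1$.

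In both cases $256\cdot288\,\beta\gamma C\ge1$. By the choice of $J$ and since $C\le c(Q)$, the term $64\cdot4^{-J}/c_{\min}$ of $\gamma$ contributes less than $1/2$ to the left side. Hence $256\cdot288\cdot11\,\beta\lambda C\ge1/2$. □

### 4.4. Proof of Theorem 1

If the relevant benchmark is infinite, its cost bound is vacuous. Otherwise the instance is feasible at level $\kappa'$, and asking every question meets the goal. By Lemma 2 we may then fix a rival whose cost $C$ is at most $c(Q)$ and at most twice the benchmark.

For part (b), run Algorithm 1 with deficits (2) and $\Lambda=|H|/\delta$. If $h$ is $\kappa$-close, Lemma 3 makes $Y_h$ a nonnegative supermartingale starting at one. By Ville's inequality it reaches $\Lambda$ with probability at most $1/\Lambda$. Thus, with probability at least $1-\delta$, no close hypothesis reaches the cutoff. Each then becomes inactive only by being covered.

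For part (a), begin with Algorithm 1 using deficit (3) and $\Lambda=\infty$. While $D(S)>0$, some $j$ has $G_j(S)<\kappa$ and is active. The algorithm therefore stops only when $D(S)=0$, which meets the goal on every target. On an admissible target, fix a close hypothesis $h_0$. It stays active until the end.

We bound the two costs together. Let $Y=\Lambda$ in part (b) and $Y=Y_{h_0}$ in part (a). In either case $\Phi Y\ge1$ while the algorithm runs, and a step multiplies $Y$ by $1+\theta$ with $|\theta|\le1/2$ and $\mathbb E[\theta]\le0$. Put $\Psi=2+\ln(\Phi Y)$ before termination and $\Psi=0$ afterwards. Every step satisfies
$$\Psi-\Psi'\ge1-\Phi'/\Phi-\theta.$$
For the last step this holds because $\Psi\ge2$. For the others it follows from $\ln y\le y-1$. Take conditional expectations, apply Lemmas 3 and 6, and sum over the at most $|Q|$ steps:
$$\mathbb E[\text{cost}]\le2\cdot10^6\,\beta\,C\,\Psi_{\text{initial}}.$$
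The initial value is $2+\ln(\alpha|H|^2/\delta)$ in part (b), which completes that part. In part (a) it is $2+\ln(\sigma\alpha|H|^2)$.

To obtain the worst case guarantee in (a), run Algorithm 1 alongside the greedy algorithm, each with its own transcript. Let $a$ and $b$ be their respective cumulative costs, including the question each is about to ask. Advance Algorithm 1 if $a\le\epsilon b$, and advance greedy otherwise. Stop when either finishes, at which point the goal holds.

Let $A$ and $B$ be the costs the two runs would reach if both were continued to completion. Algorithm 1 has spent at most $\min(A,\epsilon B)$, and greedy at most $\min(B,A/\epsilon)$. The total is therefore at most
$$\min\{(1+1/\epsilon)A,\ (1+\epsilon)B\}.$$
We have just bounded $\mathbb E[A]$, and (1) bounds $B$. □

## 5. The Threshold for Submodular Noise

Case (S) loses a factor $|R|$ in the noise level because some response to each question has probability at least $1/|R|$. The same factor hides a random table: it contains only about a $1/|R|$ fraction of any fixed set of pairs. We combine this observation with the hidden set technique of Goemans et al. (2009) and Svitkina & Fleischer (2011).

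*Proof of Theorem 2.* Let $R=\{0,\dots,m-1\}$, $\ell=\lceil\log_m\kappa\rceil$ and $H=R^\ell$. There are two kinds of questions.

- For each $j\in H$ there is a *guess* $a_j$, with $a_j(h)=\{1\}$ if $j=h$ and $a_j(h)=\{0\}$ otherwise.
- For each coordinate $i\le\ell$ there are $4m\kappa^2$ *probes* $q$, with $q(h)=\{h_i\}$.

Set $F_h(S)=I((a_h,1)\in S)$. An instance is specified by a set $L$ of *reliable* probes and a map $Z$ from probes to $R$. Let $\mathcal Z=\{(q,Z(q)):q\text{ is a probe outside }L\}$. Let $E_h(S)$ be the set of probe pairs in $S$ that disagree with $h$, and let $n_h(S)$ count the guess pairs in $S$ that disagree with $h$. Define
$$G_h(S)=\min\Big\{\kappa',\ \kappa'n_h(S)+|E_h(S)\setminus\mathcal Z|+\min\big(|E_h(S)\cap\mathcal Z|,\,\kappa-1\big)\Big\}.$$
This function is built from nonnegative modular functions by addition and truncation, so it is monotone and submodular. It ignores pairs that agree with $h$. If $G_h(S^*)<\kappa'$, all guesses are answered according to $h$. Hence the instance is feasible, and at most one hypothesis is $\kappa'$-close. Our family consists of the instances with at least $2m\kappa$ reliable probes in every coordinate.

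*The benchmark.* If $h$ is $\kappa'$-close, fewer than $\kappa'\le m\kappa$ reliable probes admit a response that disagrees with $h$. Ask one uniformly random reliable probe in each coordinate, and then guess the vector of responses. By a union bound, the guess is wrong with probability at most $m\kappa/(2m\kappa)=1/2$. Repeating until a guess receives response 1 gives $C_0(\kappa')\le2(\ell+1)$.

*The lower bound.* Independently, draw $h$ and $Z$ uniformly and make each probe reliable with probability $1/\kappa$. By a Chernoff bound, the instance belongs to the family with probability $1-o(1)$. Let the target answer unreliable probes according to $Z$ and all other questions according to $h$. Then $G_h(S^*)\le\kappa-1$, so success requires asking $a_h$.

Put $t=\lfloor\eta\kappa/20\rfloor$. Suppose a strategy as in the theorem has mean cost at most $t/4$ on every admissible target in the family. By Markov's inequality, it asks $a_h$ among its first $t$ questions with probability at least $1/4-o(1)$.

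Compare this with a *blank run* using the same coins. In that run, all probes are answered by $Z$ and all guesses by 0. Evaluations of $G_j$ are answered by $G_j^0$, which is given by the same formula with $\mathcal Z=\emptyset$. Stop it after $t$ questions, or before it exceeds the evaluation limit. The blank run is independent of $h$ and $L$. Since $|H|\ge\kappa$, it asks $a_h$ or a reliable probe with probability at most $2t/\kappa\le1/20$.

Consider an evaluation at $(j,S)$ in the blank run, and write $E=E_j(S)$. If $G_j(S)\ne G_j^0(S)$, then
$$|E\cap\mathcal Z|\ge\kappa\qquad\text{and}\qquad|E\setminus\mathcal Z|\le\kappa'-\kappa.$$
Let $E'$ consist of the first $\min(|E|,\kappa')$ pairs of $E$ in a fixed order. The two inequalities imply $|E'\cap\mathcal Z|\ge\kappa$. So at least $\kappa-t$ probes not yet asked satisfy $(q,Z(q))\in E'$.

Given the blank run so far, the number of such probes is a sum of at most $m\kappa$ independent indicators. Its mean is at most $\kappa'/m\le(1-\eta)\kappa$. Since $t\le\eta\kappa/2$, Hoeffding's inequality bounds the probability of reaching $\kappa-t$ by $\exp(-\eta^2\kappa/(2m))$. A union bound shows that, with probability $1-o(1)$, every evaluation in the blank run returns the true value.

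Outside these bad events the two runs coincide, and neither asks $a_h$ within $t$ questions. Thus $1/4-o(1)\le1/20+o(1)$, a contradiction for large $\kappa$. □

Below the threshold, Theorem 2 is tight up to logarithmic factors, and the greedy algorithm attains it.

**Lemma 7.** *For arbitrary submodular $G_h$ and every $\kappa'\ge\kappa$, the greedy algorithm costs $O(\kappa\ln(2\kappa\alpha|H|))\,C_{1/2}(\kappa')$.*

*Proof.* The benchmark is nondecreasing in $\kappa'$, so take $\kappa'=\kappa$. Use deficits (2) and a rival of cost $C$. At a state $S$ of the greedy algorithm, let $w_h$ be the share of $h$ in $\Gamma(S)$. Let $T_0(q)$ be a response to $q$ that decreases $\Gamma$ least, and put
$$\lambda=\max_q\frac{1-\Gamma(S+(q,T_0(q)))/\Gamma(S)}{c(q)}.$$

For $w_h>0$, let $N_h=\{e:G_h(S+e)=G_h(S)\}$. Submodularity gives $G_h(N_h)=G_h(S)<\kappa$. Adding $e$ decreases the term of $h$ in $\Gamma$ by a fraction at least $\max\{g_h(e\mid S),\,I(e\notin N_h)/\kappa\}$. Hence (10) holds with right side $(\kappa+1)\lambda c(q)$. Constructing the tables $T_h$ as in Lemma 6 and applying Lemma 5 gives $256(\kappa+1)\lambda C\ge1$.

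Each greedy question thus costs at most $256(\kappa+1)C$ times the fraction by which it decreases $\Gamma$. Since $\Gamma$ is integer valued and starts at $\kappa\alpha|H|$, these fractions sum to at most $1+\ln(\kappa\alpha|H|)$. □
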